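\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Amb}{\mathbf{A}}
\newcommand{\Wig}{\mathbf{W}}
\newcommand{\Shift}{\boldsymbol{S}}
\newcommand{\Cw}{\boldsymbol{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Critical Weights for Norms of Ambiguity Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how wide a weight may become before matched Gaussians stop
maximizing the weighted $r$-norm of the cross ambiguity function, for $0<r<2$.
In every dimension, and for every integrable weight that is a nonincreasing log-concave
function of the squared distance to the origin, a single second moment condition is
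necessary and sufficient. For auto ambiguity functions in dimension one, with truncated
Gaussian weights including discs, a second exact condition is found. On a disc there are
therefore two critical areas, about $2.51$ and $3.59$ for $r=1$. Between them a mismatched
filter beats every matched filter. Beyond the second no Gaussian is optimal even among
matched filters. This contrasts with even integer exponents, for which the Gaussian is
known to be the best matched waveform on all centered balls. It is also shown that Jung's
bound for wide Gaussian weights is attained, by mismatched Gaussians, and that matched
Gaussians are optimal for exponents $r>2$ other than even integers on discs up to an
explicit area. The proofs rest on new inequalities for Laguerre polynomials.
\end{abstract}

\section{Introduction}
The response of a filter $g$ to a delayed and frequency shifted pulse $\gamma$ is
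described by the cross ambiguity function
\begin{equation}
 \Amb_{g\gamma}(x)=\langle g,\Shift_x\gamma\rangle=\int\overline{g}(u)(\Shift_x\gamma)(u)\,du,
 \qquad (\Shift_x\gamma)(u)=e^{i2\pi x_2\cdot u}\gamma(u-x_1),
\end{equation}
where $x=(x_1,x_2)\in\R^{2d}$. Throughout, $g,\gamma\in L^2(\R^d)$ have norm one.
For a weight $\Cw\geq0$ and an exponent $r>0$ one wants to maximize
\begin{equation}
 J(g,\gamma)=\lVert|\Amb_{g\gamma}|^r\Cw\rVert_1=\int|\Amb_{g\gamma}(x)|^r\Cw(x)\,dx .
\end{equation}
If $\Cw$ is the law of a random time--frequency shift, then $J$ is the mean power of the
response for $r=2$ and its mean amplitude for $r=1$. The restriction $g=\gamma$ means that
a matched filter is used. The cross Wigner distribution satisfies
$|\Wig_{g\gamma}(x)|=2^d|\Amb_{g\gamma^-}(2x)|$ with $\gamma^-(u)=\gamma(-u)$, so results on
unrestricted pairs carry over to it by scaling.

Jung \cite{jung} combined the inequalities of H\"older and Lieb \cite{lieb}. For $d=1$ and
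$\Cw(x)=\alpha e^{-\alpha\pi|x|^2}$ he obtained
\begin{equation}
 J(g,\gamma)\leq
 \begin{cases}
  \frac{2\alpha}{2\alpha+r} & \alpha\geq1-\frac r2\\[2pt]
  \alpha^{r/2}(1-\frac r2)^{1-r/2} & \alpha<1-\frac r2 ,
 \end{cases}
 \label{eq:jung}
\end{equation}
and showed that matched Gaussians attain the first value. The second case exists only for
$r<2$. It enters his argument because the best H\"older exponent leaves the range of Lieb's
inequality. This suggests the question studied here: \emph{is the break in \eqref{eq:jung}
a true change of the optimal waveforms, and if so, where does it occur for weights that are
not Gaussian?} For such weights, in particular for the flat weights also treated in
\cite{jung}, that method is not sharp.

The sharp results known for other radial weights concern different exponents. Flandrin
\cite{flandrin} and Lieb and Ostrover \cite{lo} proved that the Gaussian maximizes the
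integral of the Wigner distribution against a radially nonincreasing weight. Caves and
W\'odkiewicz \cite{cw} solved the case $r=2$ with Gaussian weight by passing to the Wigner
distribution at the output of a beam splitter. Nicola, Romero and Trapasso \cite{nrt}
proved that $J(g,g)$ has a maximizer when $r\geq1$ and $\Cw$ is the characteristic function
of a set of finite positive measure. They remarked that Gaussian maximizers could be
expected for balls. Gr\"ochenig and Nicola \cite{gn}, whose work is the closest to the
present one, recently confirmed this for all centered balls and all even integers $r$,
using the beam splitter and the Lieb--Ostrover theorem.

For $r<2$ the same reduction leads to the weight $e^{(1-r/2)\pi|x|^2}\Cw(x)$. For a ball this
weight \emph{increases} up to the boundary, so the theorems of \cite{flandrin,lo} do not
apply. The main work below extends them to such weights, up to the exact point at which
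their conclusion fails. Let $\E$ be the mean with respect to the probability density
proportional to $e^{-r\pi|x|^2/2}\Cw(x)$, and write $t=\pi|x|^2$. For $0<r<2$ the answer is
the following.
\begin{itemize}
\item If $\Cw$ is integrable and is a nonincreasing log-concave function of $t$, matched
Gaussians are optimal among all pairs if and only if $\E t\leq d$.
\item If $d=1$ and $\Cw$ is a truncated Gaussian or the characteristic function of a
centered disc, a Gaussian is optimal among the pairs with $g=\gamma$ if and only if
$\E t^2\leq2\,\E t$.
\end{itemize}
For Gaussian weights both conditions reduce to $\alpha\geq1-r/2$. For discs they differ.

\section{Main Results}
The problem is first reduced to inequalities for Laguerre polynomials. These are then
proved and yield the main theorem. Gaussian weights and flat weights follow as special
cases. Two definitions fix the notation.

\begin{definition}
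A function on $\R^{2d}$ is \emph{admissible} if it has finite positive integral and equals
$c(\pi|x|^2)$ with $c:[0,\infty)\to[0,\infty)$ nonincreasing and log-concave. For $\sigma>0$
let $\varphi_\sigma(u)=(2\sigma)^{d/4}e^{-\pi\sigma|u|^2}$, and let $\varphi=\varphi_1$.
\end{definition}
A Gaussian integral gives
\begin{equation}
 |\Amb_{\varphi_\sigma\varphi_{1/\sigma}}(x)|^2=b^de^{-b\pi|x|^2},\qquad
 b=\frac{2}{\sigma+\sigma^{-1}}\in(0,1].
 \label{eq:mismatch}
\end{equation}
As in \cite{jung}, two complex Gaussians are \emph{matched} if their exponents have the same
quadratic part. Then $|\Amb_{g\gamma}|$ is $|\Amb_{\varphi\varphi}|$ composed with a volume
preserving affine map. By rearrangement, $(\varphi,\varphi)$ is a best matched Gaussian pair
for every admissible weight.

\begin{definition}
With the Laguerre polynomials $L_n$ put, for $t\geq0$,
\[
 \ell_n(t)=(-1)^nL_n(2t),\quad w_n=e^{-t}\ell_n,\quad \lambda_n(t)=\int_0^tw_n,\quad
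 P_n(t)=e^t\int_t^\infty w_n,\quad Q_n=P_n-1 .
\]
For a function $\omega$ on $[0,\infty)$ let $\delta_n=\int_0^\infty(1-\ell_n)\,\omega\,dt$.
\end{definition}
Thus $\delta_1=2\int(1-t)\omega$ and $\delta_2=2\int t(2-t)\omega$. With $N=2n+1$ the following
facts are classical \cite{szego}:
\begin{equation}
 |w_n|\leq1,\qquad(tw_n')'+(N-t)w_n=0,\qquad\int_0^\infty w_n^2=\frac12,\qquad
 \int_0^\infty tw_n^2=\frac N4 .
 \label{eq:classical}
\end{equation}
The generating function of the $L_n$ gives $\sum_nP_nz^n=(1-z)^{-1}e^{2tz/(1+z)}$. Hence $Q_n$
is a polynomial with $Q_n(0)=0$, $Q_1=2t$, $Q_2=2t^2$, and
\begin{equation}
 P_n=e^t(1-\lambda_n),\qquad P_n'=P_n-\ell_n,\qquad P_n'+P_{n+1}'=2P_n,\qquad
 \int_0^\infty Q_ne^{-t}dt=2n .
 \label{eq:P}
\end{equation}

The first lemma adapts two known beam splitter arguments. Part (i) goes back to
\cite{cw,gn}, and part (ii) is a variant of the device in \cite[Sec.~4]{gn}.

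\begin{lemma}\label{lem:reduction}
Let $v(x)=e^{\pi|x|^2}|\Amb_{g\gamma}(x)|^2$, and let $\mu=f(\pi|x|^2)dx$ be a probability
measure.

(i) Suppose that $e^{\pi|x|^2}f(\pi|x|^2)$ is integrable, and put
\begin{equation}
 \omega(t)=\int_{[0,\infty)^{d-1}}f(t+t_2+\dots+t_d)\,dt_2\cdots dt_d
 \label{eq:omega}
\end{equation}
($\omega=f$ if $d=1$). Then $\int v\,d\mu=1-\sum_np_n\delta_n$ with $p_n\geq0$ and $\sum p_n=1$.
If $g=\gamma$, then $p_n=0$ for odd $n$.

(ii) Suppose that $\int v\,d\mu\leq1$ for all pairs, or for all pairs with $g=\gamma$. Then
$\int v(ax)^kd\mu(x)\leq1$ for the same class of pairs, whenever $k$ is a positive integer
and $ka^2\leq1$.
\end{lemma}
\begin{IEEEproof}
(i) Let $\Psi(u,u')=g(\frac{u'+u}{\sqrt2})\gamma(\frac{u'-u}{\sqrt2})$, and let $\varrho$ be the
density operator obtained from $\Psi$ by tracing out $u'$. A change of variables shows that
its Wigner distribution satisfies $|\Amb_{g\gamma}(x)|^2=2^{-d}\Wig_\varrho(x/\sqrt2)$.
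An operator with an integrable radial Weyl symbol is bounded. It is diagonal in the Hermite
basis $h_\kappa$, with eigenvalues depending only on $|\kappa|$
\cite[Lemmas 2.1 and 2.3]{lo}. For $\kappa=(n,0,\dots,0)$ one has
$2^{-d}\Wig_{h_\kappa}(x/\sqrt2)=\ell_n(t_1)e^{-\pi|x|^2}$, where $t_1$ is $\pi$ times the squared
radius in the first time--frequency plane. Under $\mu$ the variable $t_1$ has density
$\omega$. The formula follows with $p_n=\sum_{|\kappa|=n}\langle h_\kappa,\varrho h_\kappa\rangle$.
If $g=\gamma$, then $\Psi$ is even in $u$, so the odd $p_n$ vanish.

(ii) Let $b^2=1-ka^2$. An orthogonal change of the $k+1$ variables, independent of $x$,
turns $\Shift_{ax}^{\otimes k}\otimes\Shift_{bx}$ into $\Shift_x\otimes I$. Apply it to
$g^{\otimes k}\otimes\varphi$ and $\gamma^{\otimes k}\otimes\varphi$, and expand in an orthonormal
basis of the second factor. This gives
\[
 \Amb_{g\gamma}(ax)^k\Amb_{\varphi\varphi}(bx)=\sum_j\langle g_j,\Shift_x\gamma_j\rangle,\qquad
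 \sum_j\lVert g_j\rVert_2^2=\sum_j\lVert\gamma_j\rVert_2^2=1,
\]
with $g_j=\gamma_j$ if $g=\gamma$. In $L^2(e^{\pi|x|^2}d\mu)$ the right side has norm at most
$\sum\lVert g_j\rVert_2\lVert\gamma_j\rVert_2\leq1$. The squared norm of the left side is
$\int v(ax)^kd\mu$.
\end{IEEEproof}
\vspace{.5em}

The task is thus to deduce infinitely many inequalities $\delta_n\geq0$ from a single one.
This needs estimates that are uniform in $n$. The inequality $Q_n\geq0$ below is classical
(see \cite{ag}) and is the content of Flandrin's theorem. Part (ii) uses an energy function
in the manner of Sonin \cite{szego}. All decimal constants in the proofs are values of
elementary expressions, rounded in the safe direction.

\begin{lemma}\label{lem:est}
(i) $Q_n\geq0$ for all $n$. For $n\geq7$ the function $Q_n(t)/t^2$ is nondecreasing on
$[n,\infty)$.

(ii) For $n\geq7$, $N=2n+1$ and $2\leq t\leq n$,
\[
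 |w_n(t)|\leq\frac38,\qquad
 \max_{[0,t]}|\lambda_n|\leq\Lambda_n(t):=0.62\,\frac{(Nt)^{1/4}}{N-t}.
\]
\end{lemma}
\begin{IEEEproof}
(i) Let $\eta_j=H_j(\sqrt t)/\sqrt{2^jj!}$ with the Hermite polynomials $H_j$, and $\eta_j=0$
for $j<0$. Mehler's formula reads $\sum\eta_j^2z^j=(1-z^2)^{-1/2}e^{2tz/(1+z)}$. Comparing
generating functions gives
\[
 P_n=\Sigma_n+\Sigma_{n+1},\qquad P_n'=2\Sigma_n,\qquad
 \Sigma_n=\sum_{j\geq0}c_j\eta_{n-1-2j}^2,
\]
where $c_j=4^{-j}\binom{2j}{j}$ decreases, $c_0=1$ and $c_1=\frac12$. So $Q_n\geq0$.

Let $t\geq n\geq7$. The recurrence $\sqrt{2t}\,\eta_j=\sqrt{j+1}\,\eta_{j+1}+\sqrt j\,\eta_{j-1}$
implies $\eta_j^2\leq\eta_{j+1}^2+\eta_{j-1}^2$ for $j\leq n-2$. Therefore
$\Sigma_{n+1}\leq\eta_n^2+2\Sigma_n$. Used twice, the recurrence gives
\[
 \sqrt{2tn}\,\eta_n=(2t-n+1)\eta_{n-1}-\sqrt{(n-1)(n-2)}\,\eta_{n-3}.
\]
Since $(2t-n+1)^2+2(n-1)(n-2)\leq4t^2$, the Cauchy--Schwarz inequality yields
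$\eta_n^2\leq\frac{2t}{n}(\eta_{n-1}^2+\frac12\eta_{n-3}^2)\leq\frac{2t}{n}\Sigma_n$. Hence
$\Sigma_{n+1}\leq(2+2t/n)\Sigma_n\leq(t-1)\Sigma_n$. This means $tQ_n'\geq2P_n\geq2Q_n$.

(ii) Write $w=w_n$, $M=N-t$ and
\[
 E=t^2w'^2+tMw^2,\qquad K=t^{-1/2}\left(E+\tfrac t2ww'+\tfrac18w^2\right).
\]
The differential equation in \eqref{eq:classical} gives $E'=(N-2t)w^2$ and
$K'=-(t^{1/2}+\frac1{16}t^{-3/2})w^2$. Integrate $K'$ over $[t,\infty)$ and use the
Cauchy--Schwarz inequality with the two integrals in \eqref{eq:classical}. The result is
$K(t)\leq\sqrt{N/8}+\frac1{32}t^{-3/2}$. Also $|tww'|\leq E/(2\sqrt{tM})$. For $2\leq t\leq n$ we
have $tM\geq26$ and $Nt\geq30$, so
\begin{equation}
 E(t)\leq\frac{\sqrt{Nt/8}+1/(32t)}{1-1/(4\sqrt{26})}\leq\frac38\sqrt{Nt}.
 \label{eq:E}
\end{equation}
As $M\geq N/2$, it follows that $w^2\leq E/(tM)\leq3/(4\sqrt{30})<9/64$.

Next let $F=\frac tM(\frac wM-w')$. Then $F(0)=0$ and $F'=(1+(N+t)/M^3)w$. The factor in front
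of $w$ is increasing and exceeds one. The second mean value theorem therefore gives
$\max_{[0,t]}|\lambda_n|\leq\max_{[0,t]}|F|$. By the Cauchy--Schwarz inequality
$F^2\leq E(1+t/M^3)/M^2$, and the right side is nondecreasing on $[0,n]$. Now use
\eqref{eq:E} and $t/M^3\leq7/512$.
\end{IEEEproof}
\vspace{.5em}

The bound $\Lambda_n(t)$ increases in $t$ and decreases in $n$. Logarithmic differentiation
shows that $\Lambda_n(n)$ and $\Lambda_{n+1}(n)$ also decrease in $n$. Evaluating at $n=7$ we
obtain, for all $n\geq7$,
\begin{equation}
 |\lambda_n|\leq0.112\ \text{ on }[0,2],\qquad|\lambda_n|\leq0.134\ \text{ on }[0,3],\qquad
 |\lambda_n|\leq\tfrac14\ \text{ on }[0,n].
 \label{eq:lam}
\end{equation}
Together with part (i) this gives
\begin{equation}
 Q_n(t)\geq\frac{\frac34e^n-1}{n^2}\,t^2\qquad(t\geq n\geq7).
 \label{eq:far}
\end{equation}
The next two propositions are the core of the article.

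\begin{proposition}\label{prop:cross}
Let $\omega$ be nonincreasing, log-concave and integrable on $[0,\infty)$. If $\delta_1=0$,
then $\delta_n\geq0$ for all $n$.
\end{proposition}
\begin{IEEEproof}
Let $R_n=Q_n/(2t)$ and $\bar R_n(t)=2t^{-2}\int_0^t\tau R_n(\tau)d\tau$. We claim that for $n\geq2$
\begin{enumerate}
\item[(a)] $R_n(t)\geq\frac43+\kappa_n(t-2)$ on $[0,\infty)$, where $\kappa_4=\frac23$ and
$\kappa_n=1$ otherwise;
\item[(b)] $\bar R_n\leq\frac43$ on $(0,2]$;
\item[(c)] $R_n$ is nondecreasing on $[2,\infty)$.
\end{enumerate}

\emph{Step 1: the claim implies the proposition.}
Write $\omega=e^{-V}$ on the interior $(0,s)$ of its support, where $s\leq\infty$. The right
derivative $V'$ is nonnegative and nondecreasing. Since $1-\ell_n=Q_n'-Q_n$, integration by
parts gives
\begin{equation}
 \delta_n=\int Q_n\,(-d\omega-\omega\,dt)=\int R_n\,d\nu_+-\int R_n\,d\nu_- ,
 \label{eq:parts}
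\end{equation}
with the positive measures
\[
 d\nu_-=2t\,\omega\,(1-V')_+\,dt,\qquad d\nu_+=2t\,\phi\,(-d\omega).
\]
Here $\phi=1-1/\max\{V',1\}$ on $(0,s)$ and $\phi=1$ on $[s,\infty)$, so $\phi$ is
nondecreasing. The two measures have equal mass because $R_1=1$ and $\delta_1=0$. If this
mass is zero we are done, so normalize it to one. There is then a finite $t_*$ such that
$\nu_-$ is carried by $[0,t_*]$ and $\nu_+$ by $[t_*,\infty)$. Since $\omega(1-V')_+$ is
nonincreasing, the layer cake formula gives
\[
 \int R_n\,d\nu_-\leq\sup_{(0,t_*]}\bar R_n .
\]
If $t_*\geq2$, then $R_n(t_*)\geq R_n(2)\geq\frac43$ by (a) and (c). So by (b) and (c) the
supremum is at most $R_n(t_*)\leq\int R_nd\nu_+$.

If $t_*<2$, the supremum is at most $\frac43$. We have
$\int2t(t-2)(-d\omega)=-2\delta_1=0$, and hence
\[
 \int(t-2)\,d\nu_+=\int2t(t-2)\bigl(\phi(t)-\phi(2)\bigr)(-d\omega)\geq0 .
\]
Now (a) gives $\int R_nd\nu_+\geq\frac43$. In both cases $\delta_n\geq0$.

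\emph{Step 2: the claim for $n\geq7$.}
Property (a) holds on $[0,\frac23]$ because $Q_n\geq0$, and on $[n,\infty)$ by \eqref{eq:far}.
In between it reads
\[
 1-\lambda_n(t)\geq e^{-t}\left(1-\tfrac43t+2t^2\right).
\]
On $[\frac23,\infty)$ the right side increases up to $t=(8+\sqrt{22})/6$, where it is below
$0.86$, and then decreases. At $t=3$ it equals $15e^{-3}<\frac34$. So (a) follows from
\eqref{eq:lam}.

For (b), note that $|\lambda_n(t)|\leq t$ gives $Q_n\leq(1+t)e^t-1$. Thus
$\bar R_n\leq(e^t-1)/t<\frac43$ for $t\leq0.53$. On $[0.53,2]$, \eqref{eq:P} and \eqref{eq:lam}
give
\[
 t^2\bar R_n=\tfrac12(P_n+P_{n+1})-1-t\leq1.112\,e^t-1-t\leq\tfrac43t^2 .
\]
The last step holds because $e^{-t}(1+t+\frac43t^2)$ is unimodal and exceeds $1.12$ at both
endpoints.

For (c), on $[2,n]$ we have $w_n\leq\frac38\leq\frac12(1-\lambda_n)$. So $P_n'\geq P_n/2$ and
$tQ_n'\geq Q_n$. On $[n,\infty)$ apply Lemma~\ref{lem:est}(i).

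\emph{Step 3: the claim for $2\leq n\leq6$.}
By \eqref{eq:P}, $R_{n+1}=1+t\bar R_n-R_n$. With $z=t-2$ this yields
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l|l}
 n & R_n & \text{Bernstein coefficients of $\bar R_n$ on }[0,2]\\ \hline
 2 & 2+z & 0,\ \frac43\\
 3 & (5+5z+2z^2)/3 & 1,\ \frac13,\ 1\\
 4 & (4+2z+2z^2+z^3)/3 & 0,\ \frac89,\ \frac89,\ \frac{16}{15}\\
 5 & (27+14z-2z^2+z^3+2z^4)/15 & 1,\ \frac13,\ \frac59,\ \frac{13}{15},\ \frac{53}{45}\\
 6 & (70+67z+34z^2-7z^3-4z^4+2z^5)/45 &
     0,\ \frac45,\ \frac45,\ \frac{56}{75},\ \frac{184}{225},\ \frac{36}{35}
\end{array}
\]
The last column proves (b). For $n=2,\dots,6$ the difference $R_n-\frac43-\kappa_nz$ is a
positive multiple of, respectively,
\begin{gather*}
 1,\qquad 1+2z+2z^2,\qquad z^2(z+2),\qquad z^2(z+\tfrac12)^2+(z^2-2)^2+(\tfrac74z^2-z+3),\\
 (10+22z+16z^2)+z^2(z+2)(2z^2-8z+9).
\end{gather*}
These are nonnegative for $z\geq-2$, which proves (a). Property (c) is evident for $n\leq4$.
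For the other two cases and $z\geq0$,
\[
 15R_5'=(14-4z+3z^2)+8z^3>0,\qquad 45R_6'=67+z(68-61z+24z^2)+10z^2(z-2)^2>0 .
\]
\end{IEEEproof}

\begin{proposition}\label{prop:auto}
Let $\omega=e^{-\beta t}\chi_{[0,s]}$ with $\beta>0$ and $0<s<\infty$. If $\delta_2=0$, then
$\delta_n\geq0$ for all even $n$.
\end{proposition}
\begin{IEEEproof}
Put $\epsilon=1-\beta$, $y=\beta s$ and $m=\epsilon s$, so that $s=y+m$. By \eqref{eq:parts},
$\delta_n=Q_n(s)e^{-y}-\epsilon\int_0^sQ_ne^{-\beta t}dt$. Hence $\delta_2=0$ is equivalent to
\begin{equation}
 \frac1m=\int_0^1z^2e^{y(1-z)}dz=\frac{2(e^y-1-y-y^2/2)}{y^3}.
 \label{eq:m}
\end{equation}
In particular $0<\epsilon<1$, and $m$ decreases with $y$. Jensen's inequality gives
$m\leq3e^{-y/4}$. The integral $\int_0^st(2-t)e^{-\beta(t-2)}dt$ is positive for $s\leq2$,
decreases in $s$ for $s\geq2$, increases in $\beta$, and vanishes at $(s,\beta)=(3,0)$.
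Therefore $s>3$, and $s$ increases with $y$ along the curve $\delta_2=0$. With
$\rho_n=Q_n/(2t^2)=R_n/t$, the hypothesis also gives
\begin{equation}
 \delta_n=2\epsilon\int_0^s\bigl(\rho_n(s)-\rho_n(t)\bigr)t^2e^{-\beta t}dt .
 \label{eq:rho}
\end{equation}

\emph{Case 1: $n=4,6$.} With $\tau=t-3$ the table above gives
\[
 \rho_4-\rho_4(3)=\frac{\tau(\tau+2)}{3},\qquad
 \rho_6-\rho_6(3)=\frac{\tau(2\tau^3-3\tau+18)}{45}.
\]
Both functions increase for $\tau\geq0$. On $(0,3)$ the difference $\rho_n(3)-\rho_n$ changes
sign once, from negative to positive, say at $t_0$. So
\[
 \delta_n\geq2\epsilon\int_0^3(\rho_n(3)-\rho_n)t^2e^{-t}e^{\epsilon t}dt
 \geq2\epsilon e^{\epsilon t_0}\int_0^3(\rho_n(3)-\rho_n)t^2e^{-t}dt .
\]
The last integral equals $2(22e^{-3}-1)$ for $n=4$ and $\frac{18}{5}(22e^{-3}-1)$ for $n=6$.
Both are positive.

\emph{Case 2: $n\geq8$ and $s\leq n$.} Let $a_j=\int_0^se^{\epsilon t}w_jdt$. This sequence is
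bounded, and $\delta_n=a_0-a_n$. By \eqref{eq:P}, $\lambda_j-\lambda_{j+1}=w_j+w_{j+1}$.
Integrating the derivative of $e^{\epsilon t}(\lambda_j-\lambda_{j+1})$ therefore gives
\[
 (1+\epsilon)a_j-(1-\epsilon)a_{j+1}=e^m\bigl(\lambda_j(s)-\lambda_{j+1}(s)\bigr).
\]
Iterate this with $\theta=\frac{1-\epsilon}{1+\epsilon}\in(0,1)$ and apply
Lemma~\ref{lem:est}(ii):
\[
 (1+\epsilon)e^{-m}a_n=\lambda_n(s)-(1-\theta)\sum_{j\geq0}\theta^j\lambda_{n+1+j}(s)
 \leq\Lambda_n(s)+\Lambda_{n+1}(s)=:\Lambda .
\]
It remains to show that $\Lambda\leq G$, where
\[
 G=(1+\epsilon)e^{-m}a_0=(s+m)e^{-m}\,\frac{1-e^{-y}}{y}
  =\Bigl(1+\frac{2m}{y}\Bigr)e^{-m}(1-e^{-y}).
\]
By \eqref{eq:m}, $1.67<m<1.68$ at $y=2$, and $m<0.77$ at $y=4$.
\begin{itemize}
\item If $y\leq2$, then $s\leq3.68$ and $\Lambda\leq\Lambda_8(3.68)+\Lambda_9(3.68)<0.25$. Since
$(1-e^{-y})/y\geq e^{-y/2}\geq m^2/9$, we have $G\geq(3+m)m^2e^{-m}/9$. This log-concave function
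of $m\in[1.67,3]$ exceeds $0.27$ at both endpoints.
\item If $2\leq y\leq4$, then $s\leq4.77$ and $\Lambda\leq\Lambda_8(4.77)+\Lambda_9(4.77)<0.29$.
Also $G\geq(1+\frac m2)e^{-m}(1-e^{-2})>0.296$, because $m\leq1.68$.
\item If $y\geq4$, then $\Lambda\leq\Lambda_8(8)+\Lambda_9(8)<0.44$ and
$G\geq e^{-0.77}(1-e^{-4})>0.45$.
\end{itemize}

\emph{Case 3: $s\geq n\geq8$.} Here $y\geq5$, so $m<0.77$. By \eqref{eq:P} and $Q_n\geq0$,
\[
 \int_0^sQ_ne^{-\beta t}dt\leq2ne^m<4.4\,n,\qquad\text{while}\qquad
 \int_0^st^2e^{-\beta t}dt\geq\int_0^8t^2e^{-t}dt>1.9 .
\]
By \eqref{eq:far}, $Q_n(s)/s^2\geq4n$. So \eqref{eq:rho} is positive.
\end{IEEEproof}
\vspace{.5em}

The main theorem can now be stated. Note that $k=1$ in the range $0<r<2$, where its
conditions are exact.

\begin{theorem}\label{thm:main}
Let $\Cw$ be admissible. Let $r>0$ not be an even integer, and put $k=\lceil r/2\rceil$.
Let $\E$ be the mean with respect to the probability measure $\mu$ proportional to
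$e^{-rt/2}\Cw(x)dx$, where $t=\pi|x|^2$.

(i) If
\begin{equation}
 k\,\E t\leq d,
 \label{eq:cond1}
\end{equation}
then $J(g,\gamma)\leq J(\varphi,\varphi)$ for all $g,\gamma$. If $r<2$ and \eqref{eq:cond1} fails,
then $J(\varphi_\sigma,\varphi_{1/\sigma})>J(\varphi,\varphi)$ for all $\sigma\neq1$ close to $1$.

(ii) Let $d=1$ and $\Cw=e^{-\alpha t}\chi_{\{t\leq s\}}$ with $\alpha\geq0$ and $0<s\leq\infty$
($\alpha>0$ if $s=\infty$). If
\begin{equation}
 k\,\E t^2\leq2\,\E t,
 \label{eq:cond2}
\end{equation}
then $J(g,g)\leq J(\varphi,\varphi)$ for all $g$. If $r<2$ and \eqref{eq:cond2} fails, then no
Gaussian maximizes $J(g,g)$.

In both upper bounds equality holds exactly when $g$ and $\gamma$ are unimodular multiples
of one and the same $\Shift_z\varphi$.
\end{theorem}
\begin{IEEEproof}
\emph{Sufficiency.} Put $a^2=\E t/d$ in case (i) and $a^2=\E t^2/(2\E t)$ in case (ii), so
that $ka^2\leq1$. Let $\tilde\mu=f(\pi|x|^2)dx$ be the image of $\mu$ under $x\mapsto x/a$. Its
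density is admissible. The function $\omega$ in \eqref{eq:omega} is then nonincreasing, and
it is log-concave by Pr\'ekopa's theorem on marginals \cite{prekopa}. The choice of $a$ gives
$\delta_1=0$ in case (i) and $\delta_2=0$ in case (ii).

The log-concave function $\psi=e^tf$ either decays exponentially or is nondecreasing. Suppose
it is nondecreasing. The condition $\delta_1=0$, or $\delta_2=0$, reads
\[
 \int_0^\infty\bigl(\psi(t)-\psi(j)\bigr)(j-t)t^{j-1}e^{-t}dt=0
\]
with $j=d$, or $j=2$. So $\psi$ is constant, and $\int v\,d\tilde\mu=1$ by Moyal's identity
$\lVert\Amb_{g\gamma}\rVert_2=1$. Suppose instead that $\psi$ decays. In case (ii) this forces
$s<\infty$, since for an untruncated exponential $\delta_2=0$ means $f=e^{-t}$. Now
Lemma~\ref{lem:reduction}(i), with Proposition~\ref{prop:cross} or \ref{prop:auto}, gives
$\int v\,d\tilde\mu\leq1$ for all pairs under consideration.

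By Lemma~\ref{lem:reduction}(ii), $\int v^kd\mu=\int v(ax)^kd\tilde\mu\leq1$. Since $r/(2k)<1$,
concavity gives
\[
 \frac{J(g,\gamma)}{J(\varphi,\varphi)}=\int v^{r/2}d\mu
 \leq\int\Bigl(1+\frac{r}{2k}(v^k-1)\Bigr)d\mu\leq1 .
\]

\emph{Equality.} By strict concavity and continuity, equality forces $v=1$ near the origin.
Then $|\langle g,\gamma\rangle|=1$, so $\gamma$ is a multiple of $g$, and
$|\Amb_{gg}|^2=e^{-\pi|x|^2}$ near the origin. On the subspace $x_1=0$ this function is the
Fourier transform of the law of $X-X'$, where $X,X'$ are independent with density $|g|^2$.
Hence each coordinate of $X$ has variance $1/(4\pi)$. The subspace $x_2=0$ gives the same for
$|\hat g|^2$. So $g$ attains equality in Heisenberg's inequality with equal spreads, and it is
a multiple of some $\Shift_z\varphi$. The converse is clear.

\emph{Necessity in (i).} By \eqref{eq:mismatch},
$J(\varphi_\sigma,\varphi_{1/\sigma})/J(\varphi,\varphi)=\E\,(b^de^{(1-b)t})^{r/2}$. The derivative
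with respect to $b$ at $b=1$ is $\frac r2(d-\E t)$. If it is negative, every $b$ slightly
below $1$ gives a larger value.

\emph{Necessity in (ii).} Let $g=(h_0+\eta h_3)/\sqrt{1+\eta^2}$ with the Hermite functions
$h_n$ and real $\eta$. Their ambiguity functions \cite[Thm.~1.104]{folland} give, for a
suitable polar angle $\vartheta$,
\[
 v=\frac{(1+\eta^2L_3(t))^2+\frac23\eta^2t^3\sin^23\vartheta}{(1+\eta^2)^2},\qquad
 L_3(t)=1-3t+\tfrac32t^2-\tfrac16t^3 .
\]
The coefficient of $\eta^2$ in $v$ has angular mean $3t(t-2)$. We have
$|v^{r/2}-1-\frac r2(v-1)|\leq(v-1)^2$, and $\mu$ has moments of all orders. Therefore
\[
 \frac{J(g,g)}{J(\varphi,\varphi)}=1+\frac{3r}{2}\eta^2\,(\E t^2-2\,\E t)+O(\eta^4).
\]
If \eqref{eq:cond2} fails, then for small $\eta\neq0$ this $g$ beats $\varphi$, and hence
every Gaussian.
\end{IEEEproof}
\vspace{.5em}

Log-concavity cannot simply be dropped. Take $d=1$, $r<2$ and
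$\Cw=\chi_{\{t\leq1\}}+\eta\chi_{\{t\leq s\}}$. For a small fixed $\eta>0$, condition
\eqref{eq:cond1} holds for all $s$, and $J(\varphi,\varphi)$ is bounded in $s$. But
\eqref{eq:mismatch} with $b=1/s$ gives $J\geq\eta e^{-r/2}s^{1-r/2}$, which is unbounded.

The first special case is the Gaussian weight. Here the maximum over all pairs can be given
on both sides of the transition.

\begin{corollary}
Let $d=1$, $0<r<2$ and $\Cw(x)=\alpha e^{-\alpha\pi|x|^2}$. The bound \eqref{eq:jung} is
attained for every $\alpha>0$. For $\alpha<1-r/2$ it is attained by
$(\varphi_\sigma,\varphi_{1/\sigma})$ with $\sigma+\sigma^{-1}=(2-r)/\alpha$, and by no pair with
$g=\gamma$. In that range no Gaussian maximizes $J(g,g)$.
\end{corollary}
\begin{IEEEproof}
For $\alpha\geq1-r/2$ the pair $(\varphi,\varphi)$ attains the bound, as in \cite{jung}.
Otherwise put $b=\alpha/(1-r/2)<1$ in \eqref{eq:mismatch}. Then
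\[
 J=\frac{\alpha b^{r/2}}{\alpha+rb/2}=\alpha^{r/2}(1-r/2)^{1-r/2}.
\]
The second bound in \eqref{eq:jung} is H\"older's inequality with exponent $2/r$ combined
with $\lVert\Amb_{g\gamma}\rVert_2=1$. So equality forces $|\Amb_{g\gamma}|^2=be^{-b\pi|x|^2}$, and
$|\langle g,\gamma\rangle|^2=b<1$. Finally $\E t^2/(2\E t)=1/(\alpha+r/2)>1$, so
\eqref{eq:cond2} fails.
\end{IEEEproof}
\vspace{.5em}

This corrects the conclusion drawn in \cite{jung} that equality occurs only in the first
case of \eqref{eq:jung}. The second case uses Lieb's inequality at exponent two, where it
is an identity and does not require the Gaussians to be matched.

The second special case is flat scattering on an ellipse. For $0<r<2$ define $s_1(r)$ and
$s_2(r)$ by $s_j=2y_j/r$, where $y_1,y_2>0$ solve
\begin{equation}
 \frac{y_1}{e^{y_1}-1}=1-\frac r2,\qquad\frac{y_2^2/2}{e^{y_2}-1-y_2}=1-\frac r2 .
 \label{eq:crit}
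\end{equation}
The reciprocals of the left sides are the series $\sum_jy^j/(j+1)!$ and $\sum_j2y^j/(j+2)!$.
So the solutions exist, are unique, and satisfy $s_1<s_2$. Rounded values are
\[
\begin{array}{c|ccccc}
 r & \to0 & 1/2 & 1 & 3/2 & \to2\\ \hline
 s_1(r) & 2 & 2.20 & 2.51 & 3.12 & \infty\\
 s_2(r) & 3 & 3.23 & 3.59 & 4.28 & \infty
\end{array}
\]

\begin{corollary}
Let $d=1$, let $U$ be a solid ellipse centered at the origin, and let $\Cw=\chi_U/|U|$.
For $0<r<2$ the inequality
\begin{equation}
 \lVert|\Amb_{g\gamma}|^r\Cw\rVert_1\leq\frac{2}{r|U|}\left(1-e^{-r|U|/2}\right)
 \label{eq:disc}
\end{equation}
holds for all pairs if and only if $|U|\leq s_1(r)$. It holds for all pairs with $g=\gamma$ if
and only if $|U|\leq s_2(r)$.

If $r>2$ is not an even integer and $k=\lceil r/2\rceil$, then \eqref{eq:disc} holds for all
pairs when $|U|\leq s_1(r/k)/k$, and for $g=\gamma$ when $|U|\leq s_2(r/k)/k$.

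In every case the right side of \eqref{eq:disc} is the value of the best matched Gaussians.
\end{corollary}
\begin{IEEEproof}
A symplectic map takes $U$ to a disc. By the metaplectic covariance of $|\Amb_{g\gamma}|$
\cite{folland} we may thus assume $U=\{t\leq|U|\}$. The right side of \eqref{eq:disc} is then
$J(\varphi,\varphi)$. With $y=r|U|/2$ one finds
\[
 \frac r2\,\E t=1-\frac{y}{e^y-1},\qquad
 \frac r2\,\frac{\E t^2}{2\,\E t}=1-\frac{y^2/2}{e^y-1-y}.
\]
By \eqref{eq:crit}, conditions \eqref{eq:cond1} and \eqref{eq:cond2} become
$k|U|\leq s_1(r/k)$ and $k|U|\leq s_2(r/k)$. Now apply Theorem~\ref{thm:main}.
\end{IEEEproof}
\vspace{.5em}

For $1\leq r<2$, the maximizers on a centered disc whose existence is proved in \cite{nrt}
are therefore Gaussian when the area is at most $s_2(r)$, and never Gaussian when it is
larger.

\emph{Example:} Consider the mean amplitude, $r=1$. For $|U|=1$ the exact optimum is
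$2(1-e^{-1/2})\approx0.787$, whereas the bound of \cite{jung} for general regions is
$e^{-1/(2e)}\approx0.832$. The area $|U|=3$ lies between $s_1(1)$ and $s_2(1)$. On a disc of
this area no waveform with its matched filter exceeds $\frac23(1-e^{-3/2})\approx0.518$, but
the mismatched pair $(\varphi_2,\varphi_{1/2})$ reaches about $0.521$.

\section{Conclusions}
The break in \eqref{eq:jung} marks a true change of the optimal waveforms. For $0<r<2$ the
same change is located, for all admissible weights and in all dimensions, by the condition
$\E t=d$. Matched Gaussians remain globally optimal exactly as long as they are stable
against opposite dilations of pulse and filter. With a matched filter and a truncated
Gaussian or disc weight in dimension one, the Gaussian remains globally optimal until the
third Hermite function destabilizes it.

Three questions are not settled here. The optimal waveforms on discs beyond the critical
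areas are unknown. The exact condition for $g=\gamma$ is proved only for the weights of
Theorem~\ref{thm:main}(ii). For $r>2$ the conditions given are sufficient and are not
claimed to be necessary.

\end{document}
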